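# Sharp Error Floors and Action-Gap Thresholds for Stackelberg Q-Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an $\epsilon$-relaxed best-response condition, Stackelberg Q-value iteration is known to approach equilibrium up to an error of $3\epsilon/(1-\gamma)$. This paper determines how far that guarantee can be improved. The worst-case error floor is exactly $h\epsilon$, where $h=\gamma/(1-\gamma)$. For $\gamma\ge1/2$, the floor drops from this full value to zero when the action gap $\Delta$ of the equilibrium crosses the positive root of $(\Delta-h\epsilon)(\Delta+\epsilon)=\epsilon^2$. Above the root, we give a finite-time bound with no residual term. Below it, the iteration can cycle in a six-state game with a unique equilibrium. For arbitrary polynomial-time algorithms, the optimal floor is $h\epsilon/2$ unless NP = RP. This floor persists for all $\Delta<\gamma\epsilon/(3-2\gamma)$ and vanishes for $\Delta>\epsilon$.

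## I. INTRODUCTION

Value iteration converges in Markov decision processes and in zero-sum Markov games because the Bellman operator is a contraction. General-sum games lack this property, and value iteration can cycle in them [1], [2]. Classical convergence results therefore impose a structure, such as a saddle point, on every stage game met during learning [3], [4]. Littman [5] showed that at such a saddle point each player receives its security (maximin) value.

Similar difficulties arise when a leader acts first and a follower responds. Bucarey et al. [6] showed that fixed points of the Stackelberg operator need not exist and can differ from optimal stationary commitments. Jeong and Lee [7] relaxed the saddle-point condition by a slack $\epsilon$. Using upper and lower comparison systems, they proved that
$$\|Q^i_k-Q^i_*\|_\infty\le\frac{6\gamma^k}{1-\gamma}+\frac{3\epsilon}{1-\gamma}.\tag{1}$$
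They left tighter bounds and more general convergence guarantees open. The known cycling examples [1], [2] and hardness results for stationary equilibria [8], [9] do not quantify what is possible for a given slack.

In this paper, we ask how large the second term of (1) must be and when it can be removed. The answer depends on the action gap $\Delta$, the margin by which equilibrium actions are preferred (see [10] for single-agent action gaps). Write
$$H=\frac1{1-\gamma},\qquad h=\gamma H=H-1,\qquad c_\gamma=\frac{h-1+\sqrt{H^2+4}}{2},$$
so that $(c_\gamma-h)(c_\gamma+1)=1$. For fixed $\gamma\ge1/2$, the worst-case error floors are as follows.

| Guaranteed action gap | Stackelberg Q-value iteration | Best polynomial-time algorithm |
|---|---|---|
| $\Delta<\gamma\epsilon/(3-2\gamma)$ | $h\epsilon$ | $h\epsilon/2$, unless NP = RP |
| $\epsilon<\Delta<c_\gamma\epsilon$ | $h\epsilon$ | $0$ |
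| $\Delta>c_\gamma\epsilon$ | $0$ | $0$ |

There are three contributions. (i) We prove geometric convergence whenever $\Delta>c_\gamma\epsilon$. The usual action-gap argument applied to (1) would require $\Delta>6H\epsilon$. The new ingredient is that each comparison system of [7] controls both players at once, in opposite directions. (ii) We construct games with a unique equilibrium which show that both $c_\gamma$ and the floor $h\epsilon$ are exact. (iii) We find the optimal floor for polynomial-time algorithms and locate their critical gap up to a factor tending to one as $\gamma\to1$. Stackelberg Q-value iteration thus needs a gap about $H$ times larger than efficient computation does.

## II. PRELIMINARIES AND PROBLEM FORMULATION

**Stackelberg Markov games.** Consider a finite two-player Markov game with rewards $r=(r^1,r^2)$, transition kernel $P$, and discount factor $\gamma\in(0,1)$. Player 1 is the leader. Norms are sup norms, taken over both players unless a superscript is shown. We call a triple $(s,a,b)$ an *entry*.

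A *greedy pair* for $Q=(Q^1,Q^2)$ consists of maps
$$b(s,a')\in\arg\max_{b'}Q^2(s,a',b'),\qquad a(s)\in\arg\max_{a'}Q^1(s,a',b(s,a')).$$
Its *outcome* at $s$ is $o(s)=(a(s),b(s,a(s)))$, and its value is $V(s)=Q(s,o(s))$. Stackelberg Q-value iteration is
$$Q_{k+1}=r+\gamma PV_k,\tag{2}$$
where $a_k,b_k,o_k,V_k$ belong to $Q_k$. As in the analysis of [7], an *equilibrium* is a fixed point $Q_*=r+\gamma PV_*$ with a greedy pair $(a_*,b_*)$. Our upper bounds and uniqueness claims allow arbitrary tie-breaking. The trajectories and equilibria in our lower bounds have no ties.

**Problem formulation.** Call $Q$, together with its greedy pair, *$\epsilon$-relaxed* if for all $s,a',b'$,
$$V^1(s)\le Q^1(s,a(s),b')+\epsilon,\qquad V^2(s)\le Q^2\big(s,a',b(s,a(s))\big)+\epsilon.\tag{3}$$
Since $b(s,a')$ is a best response, the second inequality implies
$$V^2(s)\le Q^2(s,a',b(s,a'))+\epsilon.\tag{4}$$

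**Assumption II.1** ([7]). For some $\epsilon>0$, the equilibrium $Q_*$ and all iterates $Q_k$ are $\epsilon$-relaxed.

**Definition II.1.** The equilibrium has *gap at least $\Delta\ge0$* if, at every state,
$$V^1_*(s)\ge Q^1_*(s,a,b_*(s,a))+\Delta\quad\text{for all }a\ne a_*(s),$$
$$Q^2_*(s,a,b_*(s,a))\ge Q^2_*(s,a,b)+\Delta\quad\text{for all }a\text{ and all }b\ne b_*(s,a).$$

We write $d=\Delta/\epsilon$. All statements are invariant under a common rescaling of $r,Q_0,\epsilon,\Delta$. Our examples satisfy $\|r\|,\|Q_0\|\le2H\epsilon$. They therefore meet the normalization $\|r\|,\|Q_0\|\le1$ of [7] whenever $\epsilon\le(1-\gamma)/2$.

## III. COUPLED COMPARISON INEQUALITIES

Suppose that Assumption II.1 holds and that the gap is at least $\Delta\ge0$. Let $E_k=Q_k-Q_*$ and $e_k=V_k-V_*$, so that $E_{k+1}=\gamma Pe_k$.

Fix $k$ and $s$, and omit $s$ from the policies. The lower and upper comparison systems of [7] select the entries
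$$p=(s,a_*,b_k(a_*)),\qquad q=(s,a_k,b_*(a_k)).$$
Let $\ell$, $f$ and $g$ be the indicators of $a_k\ne a_*$, of $b_k(a_*)\ne b_*(a_*)$ and of $b_k(a_k)\ne b_*(a_k)$, respectively.

**Lemma III.1.** The following inequalities hold:
$$e^1_k(s)\le E^1_k(q)+\epsilon g-\Delta\ell,\qquad e^2_k(s)\ge E^2_k(q)-\epsilon\ell,\tag{5}$$
$$e^2_k(s)\le E^2_k(p)+\epsilon\ell-\Delta f,\qquad e^1_k(s)\ge E^1_k(p)-\epsilon f.\tag{6}$$

*Proof.* Greediness, (3), (4) and Definition II.1 give
$$\begin{aligned}
V^1_k(s)&\le Q^1_k(q)+\epsilon g, & V^1_*(s)&\ge Q^1_*(q)+\Delta\ell,\\
V^2_k(s)&\ge Q^2_k(q), & V^2_*(s)&\le Q^2_*(q)+\epsilon\ell,\\
V^2_k(s)&\le Q^2_k(p)+\epsilon\ell, & V^2_*(s)&\ge Q^2_*(p)+\Delta f,\\
V^1_k(s)&\ge Q^1_k(p), & V^1_*(s)&\le Q^1_*(p)+\epsilon f.
\end{aligned}$$
Subtract within each line. ∎

The two inequalities in (5) involve the same entry, as do those in (6). This confines the joint error of the two players to a polygon.

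**Lemma III.2.** Let $\phi(x,y)$ be any of the six linear forms $\pm x$, $\pm y$, $x-dy$, $y-dx$. Then
$$\max\phi(e_k)\le\max\phi(E_k)+\epsilon,\qquad \max\phi(E_k)\le\gamma^k\max\phi(E_0)+(1-\gamma^k)h\epsilon,$$
where the maxima run over states for $e_k$ and over entries for $E_k$.

*Proof.* For $\pm x$ and $\pm y$, the first claim is immediate from Lemma III.1. For $x-dy$, combine the inequalities in (5); the terms in $\ell$ cancel. For $y-dx$, combine those in (6); the terms in $f$ cancel. Since $E_{k+1}=\gamma Pe_k$, we obtain $\max\phi(E_{k+1})\le\gamma(\max\phi(E_k)+\epsilon)$. The second claim follows by induction. ∎

## IV. FINITE-TIME ANALYSIS AND THE EXACT THRESHOLD

### A. Finite-Time Error Bounds

The forms $\pm x$ and $\pm y$ give a routine tightening of (1).

**Theorem IV.1.** Under Assumption II.1, for $i=1,2$ and all $k\ge0$,
$$\|Q^i_k-Q^i_*\|\le\gamma^k\|Q^i_0-Q^i_*\|+(1-\gamma^k)h\epsilon.$$

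*Proof.* Apply Lemma III.2 with $\Delta=0$. ∎

The other two forms remove the floor when the gap is large enough.

**Theorem IV.2.** Let $\gamma\ge1/2$. Suppose that Assumption II.1 holds and that the gap is at least $\Delta=d\epsilon$ with $d>c_\gamma$. Put $\sigma=(d-h)(d+1)-1>0$, $R=\|Q_0-Q_*\|/\epsilon$, and
$$m=\left\lceil H\ln\frac{2(1+d)^3(1+R)}{\sigma}\right\rceil,\qquad k_0=2m+\left\lceil\frac4\sigma\right\rceil.$$
Then, for all $k\ge k_0$, we have $(a_k,b_k)=(a_*,b_*)$ and
$$\|Q_k-Q_*\|\le\Delta\,\gamma^{k-k_0}.$$

*Proof.* Rescale so that $\epsilon=1$. Since $h\ge1$,
$$H+dh-d^2=d-\sigma,\qquad d^2-H=\sigma+(h-1)d\ge\sigma.\tag{7}$$
In particular, $d^2\ge2$ and $\gamma d^2\ge1$.

Let $\tau_k=\gamma^k(1+d)R$. By Lemma III.2, each of the six forms is at most $h+\tau_k$ on $E_k$ and at most $H+\tau_k$ on $e_k$. Define
$$X_k=\max\{0,\max E^1_k\},\qquad Y_k=\max\{0,\max E^2_k\},$$
$$Z_k=H+\tau_k+d(Y_k-d),\qquad N_k=\max\{X_k,Z_k\}.$$
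We use $N_k$ as a Lyapunov function.

*Step 1: a recursion for $N_k$.* Fix a state $s$. If $g=1$, then $Q^2_k(q)\le Q^2_k(s,o_k)$ and $Q^2_*(q)\ge Q^2_*(s,o_k)+d$. Hence $E^2_k(q)\le Y_k-d$, and the form $x-dy$ gives $E^1_k(q)+1\le Z_k$. If $g=0$, we use $E^1_k(q)\le X_k$ instead. In both cases, (5) yields
$$e^1_k(s)\le N_k-d\ell,\qquad\text{and so}\qquad X_{k+1}\le\gamma N_k.$$

If $\ell=0$, then $e^2_k(s)\le Y_k$ by (6). If $\ell=1$, the form $y-dx$ gives $e^2_k(s)\le H+\tau_k+d(N_k-d)$. Therefore
$$Y_{k+1}\le\gamma\max\{Y_k,\ H+\tau_k-d(d-N_k)\}.\tag{8}$$

Substitute (8) into the definition of $Z_{k+1}$ and use (7). The first branch gives $\gamma Z_k+(1-\gamma)(H-d^2)\le\gamma N_k$. Including the second branch, we obtain
$$N_{k+1}\le\max\{\gamma N_k,\ d-\sigma+\gamma(1+d)\tau_k-\gamma d^2(d-N_k)\}.\tag{9}$$

*Step 2: decay of $N_k$.* For $k\ge m$, we have
$$\tau_k\le\frac{\sigma}{2(1+d)}<\frac{d-h}{2}.$$
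It follows that $X_k,Y_k\le h+\tau_k<d$ and $Z_k\le d-\sigma+(1+d)\tau_k<d$. Thus $N_k\le d$.

Because $\gamma d^2\ge1$, the second term of (9) is then at most $N_k-\sigma/2$. So $N_k$ is nonincreasing for $k\ge m$.

If $d-N_k\ge2$, the second term is also at most $\gamma N_k$. Indeed, $d-\gamma d^2(d-N_k)\le\gamma N_k$ is equivalent to $d\le h(d-N_k)(d^2-1)$, which holds because $d\le2(d^2-1)$.

Consequently, every step with $N_{k+1}>\gamma N_k$ starts from $d-N_k<2$ and increases $d-N_k$ by at least $\sigma/2$. There are at most $\lceil4/\sigma\rceil$ such steps after time $m$. With $k_1=m+\lceil4/\sigma\rceil$, we get $N_k\le d\gamma^{k-k_1}$ for all $k\ge k_1$.

*Step 3: identification of the policies.* By (7), $H+\tau_k\le d^2$ for $k\ge m$. Hence (8) gives $Y_{k+1}\le\gamma\max\{Y_k,dN_k\}$, and induction gives $Y_k\le d^2\gamma^{k-k_1}$ for $k\ge k_1$. For $k\ge k_0=k_1+m$, it follows that
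$$X_k,Y_k\le d^2\gamma^m<(d-h)/2.$$

All components of $E_k$ are also at least $-h-\tau_k$. They therefore lie in an interval that contains zero and has length less than $d$. Definition II.1 now forces $b_k=b_*$, and then $a_k=a_*$. Thus $\|E_{k_0}\|\le d$ and $\|E_{k+1}\|\le\gamma\|E_k\|$ for $k\ge k_0$. ∎

### B. Construction of a Matching Example

Below the threshold, the gap does not reduce the worst-case floor at all.

**Theorem IV.3.** Let $\gamma\ge1/2$, $\epsilon>0$, $0<d<c_\gamma$ and $\rho<h$. There are a game with six states and two actions per player, and an initial point $Q_0$, such that:

1. The game has exactly one equilibrium, and its gap is at least $d\epsilon$.
2. The iterates (2) have period two, have no ties, and satisfy Assumption II.1.
3. $\|Q^2_k-Q^2_*\|\ge\rho\epsilon$ for all $k$.

If $d<h$, one can also have $\|Q^1_k-Q^1_*\|\ge\rho\epsilon$ for all $k$.

*Proof.* Take $0\le\eta\le1/2$ and $0<\delta<1/(2H)$. Set
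$$u=\frac{H}{1+\eta},\qquad v=h+\eta,\qquad t=\frac\eta h.$$
These satisfy $\gamma(1-t)u=u-1$ and $\gamma(\eta+t)=\eta$.

The game consists of two copies of three states $A,B,C$. A prime denotes the copy other than the current one. There are three transition laws:

- $\mu$ moves to $A'$.
- $\nu$ moves to $B'$ with probability $1-t$ and to $C'$ with probability $t$.
- $\tilde\nu$ stays at the current state with probability $\delta$ and otherwise follows $\nu$.

Each cell below lists $r^1$, $r^2$ and the transition law.

| $(a,b)$ | $A$ | $B$ | $C$ |
|---|---|---|---|
| $(0,0)$ | $0,\ 0;\ \mu$ | $0,\ 0;\ \nu$ | $0,\ 0;\ \mu$ |
| $(0,1)$ | $0,\ -v;\ \mu$ | $u,\ \delta-v;\ \mu$ | $0,\ -v;\ \mu$ |
| $(1,0)$ | $\delta,\ 1;\ \mu$ | $-u,\ 0;\ \nu$ | $-u,\ -1;\ \nu$ |
| $(1,1)$ | $-u,\ 1+v-\delta(\eta+\gamma);\ \tilde\nu$ | $0,\ \delta-v;\ \mu$ | $\delta,\ \delta-1-v;\ \mu$ |

*Step 1: the equilibrium.* For $Q=r$, the outcome is $(0,0)$ at every state, with value zero. Hence $Q_*=r$ is an equilibrium. By the table, it is $1$-relaxed and has gap at least $\min\{u,v-2\delta\}$.

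*Step 2: the cycle.* Define
$$U(A)=(\delta H,\ H),\quad U(B)=(u+\delta h,\ \delta-\eta),\quad U(C)=(\delta H,\ \delta-1-\eta).$$
Let $V$ equal $U$ on the first copy and zero on the second, and let $Q_0=r+\gamma PV$. Write $\kappa=\gamma\delta(h+t)$. Starting from the second copy,
$$\gamma\mu V=(\delta h,\ h),\qquad\gamma\nu V=(u-1+\kappa,\ \gamma\delta-\eta),\qquad\gamma\tilde\nu V=(1-\delta)\gamma\nu V.$$
On that copy, $Q_0$ is therefore as follows, with outcomes marked by $\star$.

| $(a,b)$ | $A$ | $B$ | $C$ |
|---|---|---|---|
| $(0,0)$ | $\delta h,\ h$ | $u-1+\kappa,\ \gamma\delta-\eta$ | $\delta h,\ h$ |
| $(0,1)$ | $\delta h,\ -\eta$ | $u+\delta h,\ \delta-\eta\ \star$ | $\delta h,\ -\eta$ |
| $(1,0)$ | $\delta H,\ H\ \star$ | $\kappa-1,\ \gamma\delta-\eta$ | $\kappa-1,\ \gamma\delta-1-\eta$ |
| $(1,1)$ | $(1-\delta)\kappa-1-\delta(u-1),\ H-\gamma\delta^2$ | $\delta h,\ \delta-\eta$ | $\delta H,\ \delta-1-\eta\ \star$ |

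There are no ties, the value is $U$, and (3) holds with slack $1+2\delta H$.

On the first copy, $Q_0$ equals $r$ except that the entry $(A,1,1)$ is increased by $(\delta^2h,\delta h)$. This affects neither the greedy pair nor (3), and the value there is zero.

Thus $V_0$ is $V$ with the copies exchanged. By symmetry, the orbit has period two. At every step,
$$\|Q^2_k-Q^2_*\|\ge h,\qquad\|Q^1_k-Q^1_*\|\ge u-1.$$

*Step 3: uniqueness.* Let $(Q,V)$ now be any equilibrium.

Action $0$ never pays the leader a negative reward, so $V^1\ge0$. The function $\Phi=u\mathbf 1_B+\delta H$ satisfies $r^1+\gamma P\Phi\le\Phi(s)$ at every entry, so $V^1\le\Phi$. It follows that $Q^1(A,1,1)$ and $Q^1(C,1,0)$ are at most $\delta h-1<0$. Neither entry can be an outcome.

The follower never selects $(0,1)$ at $A$ or $C$. Hence the outcome at $A$ is $(0,0)$ or $(1,0)$, and $0\le V^2(A)\le H$ in both copies.

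Let $z$ be the smaller value of $\gamma\nu V^2$ over the two copies. Then $V^2(B)\ge z$ and $V^2(C)\ge\min\{0,z-1\}$. If $z<0$, this gives $z\ge\gamma(z-t)$. So in every case $z\ge-ht=-\eta$.

Suppose that the outcome at some copy of $A$ is $(1,0)$. Then
$$1+\gamma V^2(A')\ge Q^2(A,1,1)\ge1+v-\delta(\eta+\gamma)-(1-\delta)\eta=H-\gamma\delta.$$
Thus $V^2(A')\ge H-\delta>h$. The outcome $(0,0)$ at $A'$ would give $V^2(A')\le h$, so the outcome is $(1,0)$ in both copies, and $V^2(A)=V^2(A')=H$. The follower then obtains at least $U^2$ at $B$ and $C$. Hence
$$Q^2(A,1,1)\ge H-\gamma\delta^2+\delta h>H=Q^2(A,1,0),$$
which contradicts greediness.

Therefore $V(A)=V(A')=0$. Since $z\ge-\eta>\delta-v$, the follower plays $0$ after either leader action at $B$ and $C$. The leader then also plays $0$ at those states. All outcomes have zero reward, so $V=0$ and $Q=r$.

*Step 4: choice of parameters.* For $\eta=c_\gamma-h=1/(c_\gamma+1)$, we have $u=v=c_\gamma$. For $\eta=0$, we have $u-1=v=h$. In either case, take $\delta$ small and multiply $r$ and $Q_0$ by $\epsilon/(1+2\delta H)$. The first choice proves items 1–3, and the second proves the last assertion. ∎

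Because the cycle has no ties, nearby initial points follow the same greedy pairs and converge to it. The failure therefore occurs on an open set of initializations.

## V. LIMITS OF POLYNOMIAL-TIME ALGORITHMS

### A. Two Zero-Sum Iterations

The following results need (3) only at $Q_*$. The first is an approximate version of the observation in [5] and uses security value iteration, as in [1]. Define
$$L^1Q=r^1+\gamma P\max_a\min_bQ,\qquad L^2Q=r^2+\gamma P\max_b\min_aQ.$$

**Proposition V.1.** Suppose that $Q_*$ is $\epsilon$-relaxed. Let $S^i_0=0$ and $S^i_{k+1}=L^iS^i_k$. Then
$$\|S^i_k+h\epsilon/2-Q^i_*\|\le\gamma^kH\|r\|+h\epsilon/2.$$

*Proof.* By greediness, $V^i_*(s)$ is at least player $i$'s maximin value of $Q^i_*(s,\cdot,\cdot)$. By (3), it exceeds that value by at most $\epsilon$. Hence $L^iQ^i_*\le Q^i_*\le L^iQ^i_*+\gamma\epsilon$.

The map $L^i$ is a monotone $\gamma$-contraction, and $L^i(Q+c)=L^iQ+\gamma c$ for constants $c$. Iterating the two inequalities gives $S^i\le Q^i_*\le S^i+h\epsilon$, where $S^i$ is its fixed point. Finally, $\|S^i_k-S^i\|\le\gamma^kH\|r\|$. ∎

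The second result uses the zero-sum game with reward $r^1-r^2$, which appears for a different purpose in [11].

**Proposition V.2.** Suppose that $Q_*$ is $\epsilon$-relaxed and has gap at least $\Delta>\epsilon$. Let
$$D_0=0,\qquad D_{k+1}=r^1-r^2+\gamma P\max_a\min_bD_k.$$
Once $4H\|r\|\gamma^k<\Delta-\epsilon$, the maximin outcome of $D_k$ at every state $s$ is $o_*(s)$. One policy evaluation then gives $Q_*$ exactly.

*Proof.* Put $D_*=Q^1_*-Q^2_*$ and $J=V^1_*-V^2_*$, and fix $s$. By (3), (4) and Definition II.1,
$$D_*(s,a_*,b)\ge J(s)+(\Delta-\epsilon)\quad\text{for }b\ne b_*(a_*),$$
$$D_*(s,a,b_*(a))\le J(s)-(\Delta-\epsilon)\quad\text{for }a\ne a_*.$$
So $\max_a\min_bD_*=J$, and $D_*$ is the fixed point of the iteration. Hence $\|D_k-D_*\|\le2H\|r\|\gamma^k<(\Delta-\epsilon)/2$, and the two displayed margins identify $o_*$. Evaluating $o_*$ gives $V_*$, and $Q_*=r+\gamma PV_*$. ∎

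### B. A Matching Hardness Result

We use the theorem of Valiant and Vazirani [12] in the following form: if a polynomial-time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one, then NP = RP. Penalizing a false clause by a subgame with no pure equilibrium is a standard device. Here it must be done while keeping the gap close to $\epsilon$.

**Theorem V.1.** Fix rational $\gamma\in(0,1)$, $\epsilon>0$ and $0<d<\gamma/(3-2\gamma)$. Consider inputs consisting of a game with two actions per player and a point $Q_0$, with the promise that the equilibrium is unique, its gap is at least $d\epsilon$, and Assumption II.1 holds. Unless NP = RP, no polynomial-time algorithm always returns $\hat Q$ with
$$\|\hat Q-Q^1_*\|<h\epsilon/2.$$
The same holds for $Q^2_*$.

*Proof.* Rescale so that $\epsilon=1$. The hypothesis on $d$ is equivalent to $(1-d)h/3>d$. Choose a rational $\theta\in(0,1/(h+3))$ with
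$$(1-\theta)(1-d)h/3-\theta h\ge d.\tag{10}$$
Take a formula with three literals per clause. Literals may repeat, and tautological clauses are deleted.

Each state of the game has at most one *mover*. For a player who is not the mover, the second action duplicates the first but lowers that player's own reward by $1$. Such an action is never chosen, loses by a margin of $1>d$, and does not affect the opponent. There is one absorbing state, with no mover and value zero.

*Variables.* Each variable $x$ has two states $x_1,x_2$, and player $i$ moves at $x_i$. The mover can *keep*, which stays at the state with zero rewards. The mover can also *pass* to the other state, which pays $dH-h$ to the mover and $H-dh>0$ to the opponent. Note that $h-dH>d$.

If exactly one player passes, that player has negative value and strictly prefers to keep. The other two profiles are equilibria. If both keep, the values are zero and each mover's margin is $h-dH$. If both pass, the mover has value $dH$ and the opponent has value $H$. Keeping once would then cost the mover $d$ and the opponent $1$.

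Both equilibria are thus $1$-relaxed with gap at least $d$. Let $\beta_x=1$ if both pass and $\beta_x=0$ if both keep. Then
$$V(x_2)-V(x_1)=\beta_x(1-d)H\,(1,-1),\tag{11}$$
$$Q^1(x_2,\text{keep})=Q^2(x_1,\text{keep})=\beta_xh.\tag{12}$$

*Clauses.* Assign the ordered pair $(x_2,x_1)$ to the literal $x$, and $(x_1,x_2)$ to $\neg x$. For a given clause, pick one of its three literals uniformly. Let $\lambda_1$ and $\lambda_2$ be the laws of the first and second state of its pair. Let $\bar V$ denote the values of these variable states when all three literals are false. If $j$ literals are true under $\beta$, then (11) gives
$$\gamma(\lambda_1-\lambda_2)(V-\bar V)=\tfrac j3(1-d)h\,(1,-1).\tag{13}$$

The clause has two states $K_1,K_2$, and player $i$ moves at $K_i$:

- Action $1$ follows $\lambda_i$ with probability $1-\theta$ and otherwise moves to $K_{3-i}$.
- Action $0$ follows $\lambda_{3-i}$ with probability $1-\theta$ and otherwise moves to the absorbing state.

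An action that uses the law $\lambda$ has reward vector $-\gamma(1-\theta)\lambda\bar V$, plus a bonus for the opponent. At $K_2$, the leader's bonus is $\theta$ after action $1$ and $-\theta$ after action $0$. At $K_1$, the follower's bonus is $-\theta$ after action $1$ and $\theta$ after action $0$.

Fix $\beta$. If the values at $K_1,K_2$ are bounded by $H$ in absolute value, then after one update they are bounded by $(1-\theta)h+\theta+\theta h\le H$. This bound therefore holds for the values of every stationary choice of actions at $K_1,K_2$.

Suppose that the clause is true. By (10) and (13), each mover prefers action $1$ by at least $d$. By (13), a switch to action $0$ costs the opponent at most $2\theta+\theta h\le1$. So these two states have exactly one equilibrium profile, and it satisfies both (3) and the gap condition.

Suppose that the clause is false. The contributions of the variable states then cancel against the rewards, so the values at $K_1,K_2$ are bounded by $2\theta$. Since $2\theta^2<\theta$, the value $V^i(K_{3-i})$ has the sign of player $i$'s bonus there. At $K_i$, the advantage of action $1$ is $\gamma\theta V^i(K_{3-i})$. The leader thus strictly wants to match the follower's action, while the follower strictly wants to differ. No equilibrium exists.

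Equilibria of the whole game therefore correspond one-to-one to satisfying assignments. Each is $1$-relaxed and has gap at least $d$.

*Iterates.* Let $Q_0=r+\gamma PV$, where $V=(\theta,\theta)$ on clause states and $V=0$ elsewhere. The variable states remain at $\beta=0$, and the bounds above persist under (2). At a clause that is true under $\beta=0$, condition (3) holds as before. At a false clause, each $V^i_k(K_{3-i})$ stays nonzero, so there are no ties. The two actions there differ for the opponent by at most $2\theta+\theta h\le1$. Hence Assumption II.1 holds.

*Decoding.* The construction takes polynomial time, and it meets the promise when the formula has exactly one satisfying assignment. By (12), any estimate with error less than $h/2$ reveals every $\beta_x$. The result follows from [12]. ∎

The two equilibria of a single variable gadget are exactly $h\epsilon$ apart. Starting at one and measuring the error from the other gives equality in Theorem IV.1, for every $k$ and every $\gamma\in(0,1)$.

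## VI. NUMERICAL EXAMPLE

We evaluate the formulas at $\gamma=0.8$, the value used in [7]. The floor in (1) is $15\epsilon$. The exact floor of the iteration is $4\epsilon$, and the optimal polynomial-time floor is $2\epsilon$. The iteration's critical gap is $\frac{3+\sqrt{29}}2\epsilon\approx4.193\epsilon$. The computational critical gap lies between $4\epsilon/7$ and $\epsilon$.

In the game of Theorem IV.3, take $\eta=0.2$ and $\delta=0.001$. The slack is $\epsilon=1.01$ and the gap is $25/6\approx4.13\epsilon$. The entry $Q^2_k(A,0,0)$ alternates forever between its equilibrium value $0$ and $4\approx3.96\epsilon$.

In contrast, consider any game that satisfies Assumption II.1 with gap at least $4.5\epsilon$ and $\|Q_0-Q_*\|\le10\epsilon$. By Theorem IV.2, the iteration selects the equilibrium policies from step $81$ onward.

## VII. CONCLUSIONS

Under the $\epsilon$-relaxed best-response condition, the residual term $3\epsilon/(1-\gamma)$ can be lowered to $\gamma\epsilon/(1-\gamma)$ and no further. For $\gamma\ge1/2$, it keeps this worst-case value for all gaps below $c_\gamma\epsilon$, even with a unique equilibrium, and it vanishes for all larger gaps. A different algorithm halves the floor, which is optimal in polynomial time unless NP = RP. A zero-sum iteration removes the floor as soon as $\Delta>\epsilon$.

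We have not determined the iteration's threshold for $\gamma<1/2$, its behavior at $\Delta=c_\gamma\epsilon$, or the exact computational threshold within $[\gamma\epsilon/(3-2\gamma),\,\epsilon]$.
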